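# Convex recovery of acoustic sources from multi-frequency phaseless far-field data with one fixed, rougher reference source

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown source in $\mathbb R^m$ radiates together with a known reference source, and the modulus of the total far field is recorded on a lattice of wave vectors. The reference is fixed and may be arbitrarily weak. The local maxima of the modulus of its Fourier transform are assumed to have exact order $|\xi|^{-\sigma}$, $\sigma\ge0$, as for a point source or a uniform ball. We require that the image of the source region overlap neither its twin nor its aliases, but we impose no holographic separation. We prove that a source in $H^{\sigma-m/2}$ is then the only distribution with compact support in the region whose intensities do not exceed the measured ones. Phase retrieval thus becomes a convex feasibility problem. For sources supported in a fixed compact set and bounded by $M$ in $H^s$, $s\ge\sigma$, we obtain a global Lipschitz error bound with constant $\exp\big(C(1+M^{1/(s-\sigma+m/2)})\big)$, and a Fourier iteration that converges linearly from every initial guess. Under an explicit condition expressing the failure of holographic separation, both Sobolev thresholds and the power of $M$ are optimal. For a point reference, the geometric assumption is also necessary.

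## 1 Introduction

Finding a source from the waves it emits is a basic task in sound localization, antenna synthesis and biomedical imaging. With phased measurements at many frequencies the problem is linear, and effective methods are available; see the survey [3] and the Fourier method of [22]. Many detectors record only intensities, and uniqueness is then lost.

A standard remedy is to add a known source. Zhang, Guo, Li and Liu [24] used reference point sources for near-field data, and Ji, Liu and Zhang [13] proved uniqueness from two or three far-field intensities. Zhang, Guo, Sun and Wang [25] obtained an explicit and stable retrieval formula from three intensities per Fourier coefficient. Their reference points move with the direction and the wavenumber, and their strength is matched to the unknown field.

Less is known when there is one intensity and one fixed, compactly supported reference. If the reference is far from the unknown, the problem is linear. For convex regions it suffices that the distance exceed the diameter of the source region; see Novikov and Sivkin [18], and also [4, 9]. Novikov and Xu [19] recently showed that uniqueness can fail at smaller distances. Minimum-phase and Kramers–Kronig methods avoid this separation, but need a reference that is stronger than the unknown [1, 11, 21]. We refer to [14] for the one-dimensional theory, to [17] for near-field holography, and to [23] for discrete signals with a large random background.

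In the counterexamples of [19] the unknown contains a copy of the reference, so it is at least as rough as the reference. We show that for a natural class of references, and on the Sobolev scale, this is the only obstruction besides the twin image and aliasing. Let the reference $\mu$ have order $\sigma$ (Definition 2.1), let the sampling lattice be admissible (Definition 2.2), and put $s_*=\sigma-m/2$. Then $\mu\in H^s$ exactly when $s<s_*$. The following results hold however weak $\mu$ is.

1. A source in $H^{s_*}$ is determined by the convex *inequalities* "computed modulus $\le$ measured modulus", even when these are imposed only in a cone of directions (Theorem 3.2).
2. For sources of norm at most $M$ in $H^s$, $s\ge\sigma$, with support in a fixed compact set, the violation of these inequalities over all directions controls the $L^2$ error linearly. The constant is $\exp\big(C(1+M^{1/(s-s_*)})\big)$, and a Fourier iteration converges globally (Theorems 3.3 and 4.1).
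3. If separation fails in the sense of (5.1), then uniqueness in $H^s$ holds if and only if $\mu\notin H^s$. Moreover, Lipschitz stability on bounded sets holds if and only if $s\ge\sigma$, and the power of $M$ is exact (Theorem 5.1).

In the setting of [25], it follows that one fixed point source and two intensities per Fourier coefficient suffice (Example 5.1). The stability estimate uses arbitrarily high wavenumbers. A finite band gives an approximation with an explicit truncation error.

The proof rests on the fact that a rougher reference dominates the source outside a sparse set of frequencies. We remove this set with a nonnegative Fourier multiplier that barely enlarges supports. Several ingredients are classical. Multiplying by a polynomial that vanishes at exceptional points is the device behind the Sturm–Hurwitz theorem; see [6] for the oscillation of functions with a spectral gap. The division inequality and the cut-off functions go back to Malgrange and Ehrenpreis [10], and related linear estimates appear in uncertainty principles [12]. Replacing circles by discs is a known relaxation, whose exactness has been proved for random measurements with an anchor vector [2, 8] and for large random backgrounds [23].

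Section 2 formulates the convex problem. Uniqueness and stability are proved in Section 3, and the iteration is analyzed in Section 4. Section 5 contains the optimality results and examples.

## 2 The reference source and the convex phase retrieval problem

We describe the model for $m=2,3$; the proofs hold in any dimension. Let $D\subset\mathbb R^m$ be a nonempty bounded open set. The unknown source $S$ is a complex distribution with compact support in $D$. The reference $\mu$ is a known distribution with compact support $Z$. Neither depends on the wavenumber $k$.

Write $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$. The radiating solution of $\Delta v+k^2v=S+\mu$ has the far-field pattern
$$
v_\infty(\hat x,k)=-d_m(\hat\mu+\hat S)(k\hat x),\qquad d_2=\frac{e^{i\pi/4}}{\sqrt{8\pi k}},\quad d_3=\frac1{4\pi}.
$$
Hence the phaseless data are values of
$$
y_S(\xi):=|\hat\mu(\xi)+\hat S(\xi)|,\qquad \xi=k\hat x .
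$$

We put $Q_r=[-r,r]^m$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, $t_\pm=\max(\pm t,0)$ and $\tilde f(x)=\overline{f(-x)}$. On $\mathbb R^m$, the Fourier transform of $\tilde f$ is $\overline{\hat f}$. The distributions supported in a compact set $K$ form the space $\mathcal E'(K)$, and $L^2_K$, $H^s_K$ are the corresponding subspaces of $L^2(\mathbb R^m)$, $H^s(\mathbb R^m)$.

**Definition 2.1 (Order of a reference).** The reference $\mu$ has *order* $\sigma\ge0$ if there are $b\ge1$ and $r>0$ such that
$$
b^{-1}\langle\xi\rangle^{-\sigma}\le\max_{\xi+Q_r}|\hat\mu|\le b\langle\xi\rangle^{-\sigma},\qquad\xi\in\mathbb R^m. \tag{2.1}
$$
We then set $s_*=\sigma-m/2$.

Zeros of $\hat\mu$ are allowed, and $c\mu$ has the same order as $\mu$ for every $c\neq0$.

Let $\Gamma\subset\mathbb R^m$ be a lattice of full rank and covolume $|\Gamma|$. The wave vectors are taken from the dual lattice
$$
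\Lambda=\{\lambda:\ \lambda\cdot\gamma\in2\pi\mathbb Z\ \text{ for all }\gamma\in\Gamma\}.
$$

**Definition 2.2 (Admissible lattice).** Let $A=D-Z=\{x-z:x\in D,\ z\in Z\}$. The lattice is *admissible* if all the sets $A+\gamma$ and $-A+\gamma$, $\gamma\in\Gamma$, are pairwise disjoint.

In holographic terms, $A$ carries the image $\tilde\mu*S$ and $-A$ carries its twin. The autocorrelation $S*\tilde S$ may overlap both. If $A\cap(-A)=\emptyset$, then $\Gamma=a\mathbb Z^m$ is admissible for all large $a$. This is the case whenever $D$ lies in an open half-space that does not meet $Z$.

**Problem 2.1 (Convex phase retrieval).** Given $y_S$ on a set $X\subset\Lambda\setminus\{0\}$, find $T$ with compact support in $D$ such that
$$
|\hat\mu(\lambda)+\hat T(\lambda)|\le y_S(\lambda),\qquad\lambda\in X.
$$

For $X\subset\Lambda$ we use the norms
$$
\|h\|_X^2=|\Gamma|^{-1}\sum_{\lambda\in X}|h(\lambda)|^2,\qquad\|h\|=\|h\|_\Lambda .
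$$

We recall some standard facts. Let $U$ be a bounded open set with pairwise disjoint $\Gamma$-translates. For an admissible lattice, $D$ and $A\cup(-A)$ are such sets. Let $v$ be a distribution supported in a fixed compact subset of $U$, and let $\chi_0\in C_c^\infty(U)$ equal $1$ near that subset. The periodization of $v$ is $|\Gamma|^{-1}\sum_\lambda\hat v(\lambda)e^{i\lambda\cdot x}$, and multiplying it by $\chi_0$ returns $v$. Thus
$$
\hat v(\zeta)=|\Gamma|^{-1}\sum_{\lambda\in\Lambda}\hat v(\lambda)\hat\chi_0(\zeta-\lambda),\qquad\zeta\in\mathbb C^m, \tag{2.2}
$$
and, with infinite values allowed,
$$
\|\hat v\|=\|v\|_{L^2},\qquad\|\langle\cdot\rangle^s\hat v\|\asymp\|v\|_{H^s}\quad(s\in\mathbb R). \tag{2.3}
$$
We also use Peetre's inequality $\langle\xi\rangle^t\le2^{|t|/2}\langle\lambda\rangle^t\langle\xi-\lambda\rangle^{|t|}$.

## 3 Uniqueness and stability of the phase retrieval

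Unless stated otherwise, from now on $\mu$ has order $\sigma$ and the lattice is admissible. Fix a nonempty compact set $K\subset D$ and $\delta\in(0,1]$ with $K+Q_{2\delta}\subset D$. Put $B=K-Z$, so that $B+Q_{2\delta}\subset A$. Constants may depend on $\mu,\Gamma,D,K,\delta$ and on fixed exponents, but never on the sources.

We first derive three lemmas and a local estimate, from which both main theorems will follow.

**Lemma 3.1.** *There is $C_0\geq1$ such that $\|\hat v\|\le C_0\|(\operatorname{Re}\hat v)_+\|$ for all $v\in L^2$ supported in $B+Q_\delta$.*

*Proof.* The function $h=\operatorname{Re}\hat v$ is the Fourier transform of $(v+\tilde v)/2$. The supports of $v$ and $\tilde v$ lie in $A$ and $-A$, so admissibility and (2.3) give $\|h\|^2=\frac12\|\hat v\|^2$.

The set $A$ does not meet $\Gamma$, because $\gamma\in A\cap\Gamma$ would also lie in $-A+2\gamma$. Since $B+Q_{2\delta}\subset A$, the periodization $H$ of $(v+\tilde v)/2$ vanishes on $Q_\delta$.

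Choose $\phi\in C_c^\infty$ supported in $Q_\delta$ with $\hat\phi\ge0$ and $\hat\phi(0)>0$, for instance the autocorrelation of a small bump. Taking the Fourier transform of $\phi H=0$ gives $\sum_{\lambda'\in\Lambda}\hat\phi(\lambda-\lambda')h(\lambda')=0$. Therefore, for $\lambda\in\Lambda$,
$$
\hat\phi(0)h_-(\lambda)\le\sum_{\lambda'}\hat\phi(\lambda-\lambda')h_-(\lambda')=\sum_{\lambda'}\hat\phi(\lambda-\lambda')h_+(\lambda').
$$
Young's inequality yields $\|h_-\|\le C\|h_+\|$, and the lemma follows. ∎

For an entire function $G\not\equiv0$ on $\mathbb C^m$, let $\mathcal M_\rho(G)$ be the exponential of the mean of $\log|G|$ over the torus $|\zeta_1|=\dots=|\zeta_m|=\rho$. This quantity is multiplicative, and $|G(0)|\le\mathcal M_\rho(G)$ by subharmonicity. Hence, for every entire $F$,
$$
|F(0)|\,\mathcal M_\rho(G)\le\max_{|\zeta|_\infty\le\rho}|F(\zeta)G(\zeta)|. \tag{3.1}
$$

**Lemma 3.2.** *For each $t\in\mathbb R$ there is $C$ such that*
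$$
\|\langle\cdot\rangle^{t-\sigma}\hat w\|\le C\|\langle\cdot\rangle^t\hat\mu\hat w\|,\qquad w\in\mathcal E'(K+Q_\delta).
$$

*Proof.* Let $G_0$ be the entire Fourier transform of $\tilde\mu$, so that $|G_0|=|\hat\mu|$ on $\mathbb R^m$. If $\chi_1\in C_c^\infty$ equals $1$ near $-Z$, then
$$
G_0(\zeta)=(2\pi)^{-m}\int\hat\chi_1(\zeta-\eta)G_0(\eta)\,d\eta .
$$
By (2.1) and Peetre's inequality, there is $b'$ with $|G_0(\xi+\zeta)|\le b'\langle\xi\rangle^{-\sigma}$ for real $\xi$ and $|\zeta|_\infty\le2r$.

Fix $\xi$ and put $G(\zeta)=\langle\xi\rangle^\sigma G_0(\xi+\zeta)/b'$. Then $\log|G|\le0$ on the polydisc of radius $2r$, and $|G(\eta)|\ge1/(bb')$ at some $\eta\in Q_r$. The Poisson kernel of the polydisc at $\eta$ is at least $3^{-m}$. The Poisson–Jensen inequality therefore gives
$$
\log|G(\eta)|\le3^{-m}\log\mathcal M_{2r}(G),
$$
so $\mathcal M_{2r}(G)\ge(bb')^{-3^m}$.

Let $v=\tilde\mu*w$, which is supported in $B+Q_\delta$. By (3.1) and (2.2), for every $p$,
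$$
\langle\xi\rangle^{-\sigma}|\hat w(\xi)|\le C\max_{|\zeta|_\infty\le2r}|\hat v(\xi+\zeta)|\le C_p\sum_{\lambda\in\Lambda}\langle\xi-\lambda\rangle^{-p}|\hat\mu(\lambda)\hat w(\lambda)|.
$$
Take $p>|t|+m$, multiply by $\langle\xi\rangle^t$, and apply the inequalities of Peetre and Young on $\Lambda$. ∎

Taking a point mass for $w$ shows that $\mu\notin H^{s_*}$. The upper bound in (2.1) shows that $\mu\in H^s$ for all $s<s_*$.

Next we construct the multiplier. For even $N\geq2$ let
$$
\psi_N(\eta)=\prod_{j=1}^m\left(\frac{\sin(\delta\eta_j/N)}{\delta\eta_j/N}\right)^N .
$$
This is the Fourier transform of a probability density supported in $Q_\delta$. For real $\eta$ and $R\ge3N/\delta$,
$$
0\le\psi_N(\eta)\le\min\big\{1,\ e^{-N}(R/|\eta|_\infty)^N\big\}. \tag{3.2}
$$

**Lemma 3.3.** *Let $\kappa=\delta/8$. There are $\theta>0$ and, for each $p>0$, a number $R_p\geq1$ with the following property. Let $R\ge R_p$ and $\xi\in\mathbb R^m$, and let $Y\subset\xi+Q_R$ have at most $\theta R^m$ points. Then there is $\varphi\in\mathcal E'(Q_\delta)$ whose Fourier transform $P$ satisfies:*

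1. *$P\ge0$ on $\mathbb R^m$, and $P=0$ on $Y$;*
2. *$P(\eta)\le e^{\kappa R}\langle\eta-\xi\rangle^{-p}$ on $\mathbb R^m$, and $P(\eta)\le e^{-\kappa R}\langle\eta-\xi\rangle^{-p}$ outside $\xi+Q_R$;*
3. *$|\hat v(\xi)|\le\|P\hat v\|$ for every $v\in\mathcal E'(B)$.*

*Proof.* Put $\beta=4^m\max(1,|A|^{1/2})\sup_{x\in A}e^{|x|_1}$. Fix $\alpha\in(0,1/2]$ so small that
$$
2\alpha\log(\beta\alpha^{-2m})\le\delta/16,\qquad4m\alpha\le\delta/8 .
$$
Set $\theta=\alpha^m$, $n=\lceil\alpha R\rceil$ and $N=2\lfloor\delta R/6\rfloor$. Choose $R_p\ge\max(1,8p/\delta)$ so large that, for $R\ge R_p$,
$$
n\le2\alpha R,\qquad N\ge\delta R/4,\qquad(\sqrt{m+1}\,R)^p\le e^{\delta R/16}. \tag{3.3}
$$
Then $\beta^n\alpha^{-2mn}\le e^{\delta R/16}$ and $N-2mn\ge\delta R/8\ge p$.

The real polynomials of degree at most $n$ in each variable form a space of dimension $(n+1)^m>\#Y$. Hence one of them, $q\ne0$, vanishes at all points $(\eta-\xi)/n$ with $\eta\in Y$. Normalize $q$ so that the absolute values of its coefficients sum to $1$. Then
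$$
|q(x)|\le\max(1,|x|_\infty)^{mn},\qquad\mathcal M_1(q)\ge2^{-mn}.
$$
The second bound is Mahler's inequality [16]: the absolute values of the coefficients of a polynomial $q$ with partial degrees $n_1,\dots,n_m$ sum to at most $2^{n_1+\dots+n_m}\mathcal M_1(q)$.

Define
$$
P(\eta)=\beta^n\,q\big((\eta-\xi)/n\big)^2\,\psi_N(\eta-\xi).
$$
This is the Fourier transform of some $\varphi\in\mathcal E'(Q_\delta)$, and property 1 is clear.

Write $t=|\eta-\xi|_\infty$. Since $1\le R/n\le1/\alpha$, we have $P(\eta)\le\beta^n\alpha^{-2mn}\le e^{\delta R/16}$ for $t\le R$. For $t>R$, (3.2) gives
$$
P(\eta)\le\beta^n\alpha^{-2mn}e^{-N}(R/t)^{N-2mn}\le e^{-3\delta R/16}(R/t)^p.
$$
As $\langle\eta-\xi\rangle\le\sqrt{m+1}\max(t,R)$, the last inequality in (3.3) yields property 2.

For property 3 we may assume $\|P\hat v\|<\infty$. By (2.3), $\varphi*v$ is then an $L^2$ function supported in $A$, with norm $\|P\hat v\|$. The Cauchy–Schwarz inequality gives
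$$
|(P\hat v)(\xi+\zeta)|\le(4^{-m}\beta)^n\|P\hat v\|,\qquad|\zeta|_\infty\le n.
$$
Apply (3.1) with $\rho=n$, $F(\zeta)=\psi_N(\zeta)\hat v(\xi+\zeta)$ and $G(\zeta)=\beta^nq(\zeta/n)^2$. Since $F(0)=\hat v(\xi)$ and $\mathcal M_n(G)\ge(4^{-m}\beta)^n$, property 3 follows. ∎

Let $C_1$ be the constant of Lemma 3.2 for $t=0$, and put $\tau=1/(2C_0C_1)$. The frequencies at which the reference fails to dominate the source form the set
$$
E(S)=\{\lambda\in\Lambda:\ |\hat S(\lambda)|>\tau\langle\lambda\rangle^{-\sigma}\}.
$$
By (2.3), for every real $s$ and $S\in H^s_K$,
$$
\sum_{\lambda\in E(S)}\langle\lambda\rangle^{2(s-\sigma)}\le C\|S\|_{H^s}^2. \tag{3.4}
$$

The following estimate is the key step. It needs no bound on the size of $\hat S$ on $E(S)$, and no smallness of $T$.

**Theorem 3.1 (Local estimate).** *Let $S,T\in\mathcal E'(K)$ and $E(S)\subset E\subset\Lambda$. Put*
$$
f=\overline{\hat\mu}\,(\hat T-\hat S),\qquad h=y_S\,(y_T-y_S)_+,
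$$
*and let $p>0$ satisfy $\|\langle\cdot\rangle^{-p}f\|<\infty$. If $R\ge R_p$, $\xi\in\mathbb R^m$ and $\#(E\cap(\xi+Q_R))\le\theta R^m$, then*
$$
|f(\xi)|\le2C_0\Big(e^{\kappa R}\|\langle\cdot-\xi\rangle^{-p}h\|_{\Lambda\setminus E}+e^{-\kappa R}\|\langle\cdot-\xi\rangle^{-p}f\|\Big). \tag{3.5}
$$

*Proof.* Let $W=T-S$. We have
$$
\operatorname{Re}\big[\overline{(\hat\mu+\hat S)}\,\hat W\big]=\operatorname{Re}\big[\overline{(\hat\mu+\hat S)}(\hat\mu+\hat T)\big]-y_S^2\le h.
$$
Consequently,
$$
(\operatorname{Re}f)_+\le h+\tau\langle\cdot\rangle^{-\sigma}|\hat W|\qquad\text{on }\Lambda\setminus E.
$$

Take $P=\hat\varphi$ from Lemma 3.3 with $Y=E\cap(\xi+Q_R)$. The function $Pf$ is the Fourier transform of $\varphi*\tilde\mu*W$, which is supported in $B+Q_\delta$. By property 2, $\|Pf\|<\infty$. Since $P\ge0$, Lemma 3.1 gives
$$
\|Pf\|\le C_0\|P(\operatorname{Re}f)_+\|\le C_0\Big(\|Ph\|_{\Lambda\setminus E}+\tau\|\langle\cdot\rangle^{-\sigma}P\hat W\|+\|Pf\|_E\Big).
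$$
Lemma 3.2, applied to $w=\varphi*W$, gives $\|\langle\cdot\rangle^{-\sigma}P\hat W\|\le C_1\|Pf\|$. By the choice of $\tau$ the middle term can be absorbed, and
$$
\|Pf\|\le2C_0\big(\|Ph\|_{\Lambda\setminus E}+\|Pf\|_E\big).
$$
The left side is at least $|f(\xi)|$ by property 3. By property 1, only points outside $\xi+Q_R$ contribute to $\|Pf\|_E$. Property 2 now gives (3.5). ∎

We say that $X\subset\Lambda$ has *density zero* if $\#(X\cap Q_R)=o(R^m)$ as $R\to\infty$.

**Theorem 3.2 (Uniqueness).** *Let $\mu$ have order $\sigma$, let the lattice be admissible, and let $S,T$ be distributions with compact support in $D$. Assume that either*

*(i) $S\in H^{s_*}$, or*

*(ii) $\sigma=0$ and $S$ is a finite complex measure without atoms.*

*Let $\mathcal C\subset\mathbb R^m\setminus\{0\}$ be a nonempty open cone. If $y_T\le y_S$ on $\Lambda\cap\mathcal C$ outside a set of density zero, then $T=S$.*

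*Proof.* Choose $K$ to contain both supports. We first show that $E(S)$ has density zero.

In case (i), (3.4) gives $\sum_{E(S)}\langle\lambda\rangle^{-m}<\infty$. Since $R^{-m}\mathbf 1_{Q_R}(\lambda)\le C\langle\lambda\rangle^{-m}$ for $R\geq1$, the claim follows by dominated convergence. In case (ii) we use Wiener's lemma [20]: the Fourier coefficients of a measure without atoms on $\mathbb R^m/\Gamma$ satisfy $\sum_{\Lambda\cap Q_R}|\hat S(\lambda)|^2=o(R^m)$. Chebyshev's inequality gives the claim.

Now put $E=E(S)\cup\{\lambda\in\Lambda:y_T(\lambda)>y_S(\lambda)\}$. Then $E\cap\mathcal C$ has density zero and, in the notation of Theorem 3.1, $h=0$ on $\Lambda\setminus E$. The function $f$ grows at most polynomially, so a suitable $p$ exists.

Fix $\omega\in\mathcal C$ and $\rho>0$ with $\omega+Q_\rho\subset\mathcal C$. The cube $t\omega+Q_{\rho t}$ lies in $\mathcal C$ and contains $o(t^m)$ points of $E$ as $t\to+\infty$. For large $t$, Theorem 3.1 with $\xi=t\omega$ and $R=\rho t$ therefore gives
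$$
|f(t\omega)|\le Ce^{-\kappa\rho t}\langle t\omega\rangle^p\,\|\langle\cdot\rangle^{-p}f\|. \tag{3.6}
$$

The function $g(t)=f(t\omega)$ extends to an entire function of exponential type and is polynomially bounded on $\mathbb R$. Any nonzero function of this kind satisfies
$$
\int_{\mathbb R}\frac{\big|\log|g(t)|\big|}{1+t^2}\,dt<\infty;
$$
see [15, Chapter III.G]. This is incompatible with (3.6), so $g\equiv0$ and $f(\omega)=0$.

Thus $\hat\mu(\hat T-\hat S)$ vanishes on the open set $\mathcal C$. Both factors are entire and $\hat\mu\not\equiv0$, so $T=S$. ∎

For data given on a continuum, no condition on a lattice is needed.

**Corollary 3.1.** *Let $\mu$ have order $\sigma$ and let $(D-Z)\cap(Z-D)=\emptyset$. A source $S$ with compact support in $D$ that satisfies (i) or (ii) is determined, among all distributions with compact support in $D$, by $|v_\infty(\hat x,k)|$ on any nonempty open set of pairs $(\hat x,k)$.*

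*Proof.* The function $y_S^2$ is real analytic, so it is determined on all of $\mathbb R^m$. Apply Theorem 3.2 with $\Gamma=a\mathbb Z^m$ and $a$ large. ∎

We turn to stability. A finite set $E_0\subset\Lambda$ of measurements may be missing. It may contain the unphysical value $\lambda=0$, or all wave vectors below a given wavenumber.

**Theorem 3.3 (Global error bound).** *Let $\mu$ have order $\sigma$, let the lattice be admissible, let $K\subset D$ be compact, and let $s\ge\sigma$. There is $C$ with the following property. For every finite $E_0\subset\Lambda$, every $S\in H^s_K$ with $\|S\|_{H^s}\le M$, and every $T\in L^2_K$,*
$$
\|T-S\|_{L^2}\le L\,\|(y_T-y_S)_+\|_{\Lambda\setminus E_0}, \tag{3.7}
$$
*where*
$$
L=\exp\Big(C\big(1+M^{1/(s-s_*)}+(\#E_0)^{1/m}\big)\Big). \tag{3.8}
$$

*Proof.* By (3.4), $\nu=\#E(S)$ is finite. For every $\rho>0$, at most $C\rho^m$ lattice points satisfy $\langle\lambda\rangle<\rho$. Hence at least half of the points of $E(S)$ satisfy $\langle\lambda\rangle\ge C^{-1}\nu^{1/m}$. Then (3.4) gives $\nu^{1+2(s-\sigma)/m}\le CM^2$, that is,
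$$
\nu^{1/m}\le CM^{1/(s-s_*)}. \tag{3.9}
$$

Let $E=E(S)\cup E_0$ and $p=\sigma+m$. Set $R=\max\{R',(\#E/\theta)^{1/m}\}$, where the constant $R'\ge R_p$ is fixed below. By (2.1),
$$
\|\langle\cdot\rangle^\sigma f\|\le b\|T-S\|_{L^2}<\infty,
$$
so (3.5) holds at every $\xi\in\Lambda$. Multiply it by $\langle\xi\rangle^\sigma$, use Peetre's inequality, and sum the squares over $\xi\in\Lambda$. Since $\sum_\Lambda\langle\lambda\rangle^{-2m}<\infty$, we obtain
$$
\|\langle\cdot\rangle^\sigma f\|\le C_2\Big(e^{\kappa R}\|\langle\cdot\rangle^\sigma h\|_{\Lambda\setminus E}+e^{-\kappa R}\|\langle\cdot\rangle^\sigma f\|\Big),
$$
with $C_2$ independent of $R$. Choose $R'$ so that $C_2e^{-\kappa R'}\le1/2$, and absorb the last term.

On $\Lambda\setminus E$ we have $\langle\lambda\rangle^\sigma y_S(\lambda)\le b+\tau$. Using (2.3) and Lemma 3.2 with $t=\sigma$, we conclude that
$$
\|T-S\|_{L^2}\le C\|\langle\cdot\rangle^\sigma f\|\le Ce^{\kappa R}\|(y_T-y_S)_+\|_{\Lambda\setminus E}.
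$$
Together with (3.9), this proves the theorem. ∎

No bound on $T$ enters (3.7). The dependence on the strength of the reference follows by scaling: if $\mu$ is replaced by $c\mu$, then (3.8) holds with the same $C$ and with $M/|c|$ in place of $M$.

## 4 An iterative Fourier method

The error bound leads directly to a reconstruction method. It is the error-reduction algorithm [5, 7] with circles replaced by discs. Let $X=\Lambda\setminus E_0$, and let $y^\epsilon\ge0$ be data with $\|y^\epsilon-y_S\|_X\le\epsilon$.

| | **Algorithm CF:** convex Fourier iteration |
|---|---|
| **Step 1** | Choose any $T_0\in L^2_K$ and set $j=0$. |
| **Step 2** | Compute $G_j=\hat\mu+\hat T_j$ on $\Lambda$. |
| **Step 3** | Put $r_j=(1-y^\epsilon/\lvert G_j\rvert)\,G_j$ at the points of $X$ where $\lvert G_j\rvert>y^\epsilon$, and $r_j=0$ elsewhere. |
| **Step 4** | Put $T_{j+1}(x)=T_j(x)-\mathbf 1_K(x)\lvert\Gamma\rvert^{-1}\sum_\lambda r_j(\lambda)e^{i\lambda\cdot x}$, increase $j$ by one, and return to Step 2. |

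**Theorem 4.1.** *Under the assumptions of Theorem 3.3, with $L$ as in (3.8), the iterates satisfy*
$$
\|T_j-S\|_{L^2}\le(1-L^{-2})^{j/2}\|T_0-S\|_{L^2}+2L^2\epsilon
$$
*for every $T_0\in L^2_K$ and all $j\ge0$.*

*Proof.* By (2.3), the map $\mathcal F:L^2_K\to\ell^2(\Lambda)$, $T\mapsto\hat T|_\Lambda$, is an isometry for the norm $\|\cdot\|$. Step 4 reads $T_{j+1}=T_j-\mathcal F^*r_j$, so
$$
T_{j+1}-S=\mathcal F^*(\hat T_j-\hat S-r_j).
$$
Define $r_j^0$ as in Step 3, with $y_S$ in place of $y^\epsilon$. Then $|r_j^0|\le|\hat T_j-\hat S|$ and $\|r_j-r_j^0\|\le\epsilon$. In particular $r_j\in\ell^2(\Lambda)$, and the iteration is well defined.

At $\lambda\in X$, the number $G_j-r_j^0$ is the projection of $G_j$ onto the closed disc with center $0$ and radius $y_S$. This disc contains $\hat\mu+\hat S$, and hence
$$
|\hat T_j-\hat S-r_j^0|^2\le|\hat T_j-\hat S|^2-|r_j^0|^2.
$$
The same inequality is trivial on $E_0$. By (3.7),
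$$
\|r_j^0\|=\|(y_{T_j}-y_S)_+\|_X\ge L^{-1}\|T_j-S\|_{L^2}.
$$
Therefore
$$
\|T_{j+1}-S\|_{L^2}\le\sqrt{1-L^{-2}}\,\|T_j-S\|_{L^2}+\epsilon .
$$
Iterating and using $1-\sqrt{1-L^{-2}}\ge L^{-2}/2$ completes the proof. ∎

Suppose that measurements are available only for $|\lambda|\le k_{\max}$, with error $\epsilon_0$. Put $y^\epsilon=|\hat\mu|$ at the remaining points. Since $\big||\hat\mu|-y_S\big|\le|\hat S|$, Theorem 4.1 applies with
$$
\epsilon=\epsilon_0+CMk_{\max}^{-s}.
$$
For fixed $M$, this is the same order as the usual bound for the truncated Fourier series with phased data.

## 5 Optimality and examples

### 5.1 Optimality of the assumptions

Let $K^\circ$ be the interior of $K$. We consider the following condition:
$$
\text{there are }z_1,z_2,z_3\in\mathbb R^m\text{ with }\ z_3-z_1-z_2\in\Gamma\ \text{ and }\ Z+z_j\subset K^\circ\ \ (j=1,2,3). \tag{5.1}
$$
For a point reference at $z$, it says that $K^\circ-z$ meets $K^\circ-K^\circ+\Gamma$. In other words, the image region overlaps the autocorrelation region, which is what holographic separation forbids.

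Let $\mathcal L_s(M)\in[0,\infty]$ be the infimum of the constants $L$ such that
$$
\|T-S\|_{L^2}\le L\|y_T-y_S\|
$$
for all $S,T\in L^2_K$ with $\|S\|_{H^s},\|T\|_{H^s}\le M$.

**Theorem 5.1.** *Let $\mu$ have order $\sigma$, let the lattice be admissible, and assume (5.1).*

*(a) The map $S\mapsto y_S|_\Lambda$ is injective on $H^s_K$ if and only if $s\ge s_*$, that is, if and only if $\mu\notin H^s$.*

*(b) If $s<\sigma$, then $\mathcal L_s(M)=\infty$ for every $M>0$.*

*(c) If $s\ge\sigma$, then for all sufficiently large $M$,*
$$
C^{-1}M^{1/(s-s_*)}\le\log\mathcal L_s(M)\le CM^{1/(s-s_*)}.
$$

*Proof.* Injectivity for $s\ge s_*$ and the upper bound in (c) follow from Theorems 3.2 and 3.3.

Decrease $\delta$ so that $Z+z_j+Q_\delta\subset K$. Put $e_j(\xi)=e^{-i\xi\cdot z_j}$, so that $e_3=e_1e_2$ on $\Lambda$. For real functions $\chi,\psi$ define
$$
g^\pm=\chi e_3\pm i\psi(e_1+e_2).
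$$
A direct computation gives
$$
|1+g^+|^2-|1+g^-|^2=-4\psi(1-\chi)\operatorname{Im}(e_1+e_2)\qquad\text{on }\Lambda. \tag{5.2}
$$

For (a), take $\chi=\psi=1$. The two sources with Fourier transforms $\hat\mu g^\pm$ are distinct linear combinations of translates of $\mu$. They belong to $H^s_K$ for every $s<s_*$, and by (5.2) they have the same data. This is a version of the finite-difference construction of Novikov and Xu [19].

For (b) and (c) we localize this example in frequency. Let $N$ be large and even, and put
$$
R=3N/\delta,\qquad\psi=\psi_N,\qquad I=\int\psi,\qquad\chi=I^{-1}\,\mathbf 1_{Q_{2R}}*\psi .
$$
Then $0\le\chi\le1$, and both $\chi$ and $\psi$ are Fourier transforms of functions supported in $Q_\delta$. Since $\psi$ comes from a probability density, $\psi(\eta)\ge\cos1$ for $|\eta|_1\le1/\delta$. Thus $I\ge C^{-1}$.

For fixed $t\ge0$ and $N\ge t+m+1$, (3.2) gives
$$
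\int_{\mathbb R^m\setminus Q_R}\langle\eta\rangle^t\psi(\eta)\,d\eta+\sum_{\lambda\in\Lambda\setminus Q_R}\langle\lambda\rangle^t\psi(\lambda)\le CR^{t+m}e^{-N}. \tag{5.3}
$$
It follows that $I\le CR^m$ and $\int\langle\eta\rangle^t\psi\le CR^tI$. Hence also $\int\langle\eta\rangle^t\chi\le CR^{t+m}$, and
$$
\int\langle\eta\rangle^t|g^\pm(\eta)|^2\,d\eta\le CR^{t+m}. \tag{5.4}
$$
On $Q_R$, (5.3) gives $1-\chi\le CR^me^{-N}$. By (5.2), $(|1+g^+|-|1+g^-|)^2\le8\psi(1-\chi)$ on $\Lambda$. Summing separately inside and outside $Q_R$, we obtain
$$
\big\|\langle\cdot\rangle^\sigma(|1+g^+|-|1+g^-|)\big\|\le CR^{m+\sigma}e^{-N/2}. \tag{5.5}
$$

For $\lambda_0\in\Lambda$ define $S^\pm\in L^2_K$ by
$$
\hat S^\pm(\xi)=\hat\mu(\xi)\,g^\pm(\xi-\lambda_0).
$$
By (2.1), Peetre's inequality and (5.5),
$$
\|y_{S^+}-y_{S^-}\|\le C\langle\lambda_0\rangle^{-\sigma}R^{m+\sigma}e^{-N/2}.
$$
On the other hand, $S^+-S^-=\mu*w$, where $|\hat w(\lambda_0)|=4$ and a translate of $w$ is supported in $K$. Translation does not change $|\hat w|$, so Lemma 3.2 gives
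$$
\|S^+-S^-\|_{L^2}=\|\hat\mu\hat w\|\ge C^{-1}\langle\lambda_0\rangle^{-\sigma}.
$$
Thus $S^+\neq S^-$ and, for all large $N$ and uniformly in $\lambda_0$,
$$
\|S^+-S^-\|_{L^2}\ge e^{N/3}\|y_{S^+}-y_{S^-}\|. \tag{5.6}
$$

Case (i): $s<\sigma$. For fixed $N$, (5.4) and Peetre's inequality give $\|S^\pm\|_{H^s}\le C_N\langle\lambda_0\rangle^{s-\sigma}$. This tends to $0$ as $|\lambda_0|\to\infty$. By (5.6), $\mathcal L_s(M)\ge e^{N/3}$ for every $M>0$ and every large $N$, which proves (b).

Case (ii): $s\ge\sigma$. Take $\lambda_0=0$. Then (5.4) with $t=2(s-\sigma)$ gives $\|S^\pm\|_{H^s}\le CN^{s-s_*}$. Choose the largest even $N$ for which this bound is at most $M$. Then (5.6) gives the lower bound in (c). ∎

For a point reference, admissibility is exactly the right geometric condition.

**Theorem 5.2.** *Let $\mu=c\delta_z$ with $c\ne0$, and let $\Gamma$ be any lattice of full rank. The data $y_S|_{\Lambda\setminus\{0\}}$ distinguish all $L^2$ sources with compact support in $D$ if and only if the lattice is admissible. In particular, uniqueness requires $|\Gamma|\ge2|D|$.*

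*Proof.* Here $\sigma=0$, and sufficiency follows from Theorem 3.2.

If admissibility fails, there are $z_1,z_2\in D-z$ such that either $z_1-z_2\in\Gamma\setminus\{0\}$ or $z_1+z_2\in\Gamma$. Let $\phi\ge0$ be a nonzero, smooth, even function with small support, and put $\phi_j=c\,\phi(\cdot-z-z_j)$.

In the first case, the distinct sources $\phi_1$ and $\phi_2$ have the same Fourier transform on $\Lambda$. In the second case, the distinct sources $i\phi_1$ and $-i\phi_2$ have the data
$$
|c|\,\big|1+i\hat\phi(\lambda)e^{-i\lambda\cdot z_1}\big|\qquad\text{and}\qquad|c|\,\big|1-i\hat\phi(\lambda)e^{i\lambda\cdot z_1}\big|,
$$
which coincide because $\hat\phi$ is real.

Finally, admissibility gives $|\Gamma|\ge|A\cup(-A)|=2|D|$. ∎

### 5.2 Examples

**Example 5.1 (The setting of the Fourier method).** Let $D=(-a/2,a/2)^m$, as in [22, 25]. Place one point source of any strength $c\neq0$ at $z=(a/2,0,\dots,0)$. Then $A=(-a,0)\times(-a/2,a/2)^{m-1}$, and $\Gamma=2a\mathbb Z\times(a\mathbb Z)^{m-1}$ is admissible. The wave vectors form the lattice
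$$
\Lambda=\frac\pi a\mathbb Z\times\Big(\frac{2\pi}a\mathbb Z\Big)^{m-1}.
$$
This amounts to two intensities per complex Fourier coefficient of $S$. Since $|\Gamma|=2|D|$, no lattice of smaller density works for any fixed point reference.

Every $S\in L^2_K$ is recovered by Algorithm CF from the exact data on $\Lambda\setminus\{0\}$, and (3.7) holds with
$$
L=\exp\Big(C\big(1+(\|S\|_{L^2}/|c|)^{2/m}\big)\Big).
$$
If $K^\circ$ contains the points $(\pm a/6,0,\dots,0)$, then (5.1) holds with $z_1=z_2=(-a/3,0,\dots,0)$ and $z_3=2z_1$. The exponent $2/m$ is then exact. By Theorem 3.2(ii), uniqueness also holds for integrable densities on curves and surfaces compactly contained in $D$.

**Example 5.2 (A reference surrounded by the source).** Let $D\subset\mathbb R^2$ consist of three small discs centered at the vertices of an equilateral triangle, and put a point reference at its center $z$. The sets $D-z$ and $z-D$ are disjoint. Corollary 3.1 therefore applies, although no line separates the reference from the source region.

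**Example 5.3 (References of finite size).** If $\mu$ is $c$ times the indicator function of a ball of radius $\rho$, then
$$
|\hat\mu(\xi)|=|c|\,(2\pi\rho/|\xi|)^{m/2}\,\big|J_{m/2}(\rho|\xi|)\big|.
$$
The asymptotics of the Bessel function give (2.1) for large $|\xi|$, with $\sigma=(m+1)/2$. For bounded $\xi$, (2.1) holds because $\max_{\xi+Q_r}|\hat\mu|$ is continuous and positive. Hence $s_*=1/2$.

An arbitrarily weak uniform ball therefore determines every compactly supported $H^{1/2}$ source in a bounded convex open set disjoint from the closed ball, however small the distance between them. Under (5.1), uniqueness from the lattice data fails in $H^s_K$ for every $s<1/2$.

In the same way, a uniform layer on a sphere has $\sigma=(m-1)/2$ and $s_*=-1/2$. It thus determines every compactly supported $L^2$ source in such a region.
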